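# The Parametric Benefit of Sharing in Multitask Networks with Real Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-output neural networks are often much smaller than collections of single-task models. The usual explanation is that related tasks contain common information, which a joint model stores once. This explanation has been made rigorous for models whose size is counted in bits. It does not determine the number of parameters, because a real weight can hold arbitrarily many bits.

We determine the number of real parameters needed to approximate $M$ tasks in the uniform norm, when the tasks are unknown Hölder readouts of an unknown Hölder feature. For joint and for separate approximation, our bounds match up to constant factors for every smoothness, every $M$, and arbitrary task-dependent tolerances. Apart from an explicit logarithmic cost per output, the complexities of the feature and of the readouts add in squares. A dominant common feature therefore saves a factor $M$. Entirely unrelated tasks still allow a saving of $\sqrt M$, which no pretrained trunk with separate heads can attain. We also show that, at sufficiently small tolerance $\varepsilon$, an approximation of an orthonormal target can be made exactly orthonormal with $O(M\log(1/\varepsilon))$ further parameters, although the constraint consists of $M(M+1)/2$ equations.

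**Keywords:** Multitask Learning, Approximation Theory, Neural Networks, Real Weights, Orthogonality Constraints

## 1 Introduction

The standard multitask architecture consists of a shared trunk followed by one head per task (Caruana, 1997). In scientific applications the outputs must often satisfy a structural constraint as well. For example, a network that represents a reduced basis should return orthonormal functions. One would like to know how much sharing saves, whether trunk and heads are the best way to share, and how much of the saving is lost to the constraint.

Dittrich, Potocki, and Grohs (2026) study the saving in terms of description length. They construct $M$ orthonormal tasks that are fixed readouts of one Rademacher-Haar series. At equal bit budgets, they show that a joint code is asymptotically more accurate than separate codes by a factor of at least $M/4$. Their network lower bound counts quantized networks, and they note that it fails for real weights. They also ask what happens for smoother or learned features, and which constraints can be left to the readouts.

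We solve the real-weight problem for piecewise linear activations, with both the feature and the readouts unknown. The answer differs from the answer in bits. A network with real weights pays for storing information and for unpacking it, and the unpacking can be shared even when the information cannot.

### 1.1 Contributions

We consider targets

$$F=(f_1\circ g,\dots,f_M\circ g),$$

where $g:[0,1]^d\to[0,1]^k$ has smoothness $\beta$ and each $f_i$ has smoothness $\gamma$. At tolerance $\varepsilon$, the feature requires about $G=\varepsilon^{-d/(\beta\min\{\gamma,1\})}$ bits and each readout about $H=\varepsilon^{-k/\gamma}$ bits. A special case of our main result, Theorem 6, reads as follows.

**Theorem 1 (Informal).** *Suppose that $H\ge\log_2^2(2M)$. For networks with ReLU and Heaviside activations, of any depth and with arbitrary real weights, the optimal numbers of parameters have the orders in the last column. The orders in bits are listed for comparison.*

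| Model | Bits | Real parameters |
|---|---|---|
| $M$ separate networks | $M(G+H)$ | $M\sqrt{G+H}$ |
| Pretrained trunk and $M$ heads | $G+MH$ | $\sqrt G+M\sqrt H$ |
| One joint network | $G+MH$ | $\sqrt{G+MH}+M\log(1/\varepsilon)$ |

When the feature dominates, sharing saves the largest possible factor, $M$. When the readouts dominate, sharing does not change the order of the number of bits. It nevertheless reduces the number of parameters by a factor $\sqrt M$, until the cost per output takes over. This second saving is unavailable to separate heads, whatever features the trunk supplies.

Our second result concerns the constraint. Theorem 15 takes any sufficiently accurate network approximation of an orthonormal Hölder target and makes its outputs exactly orthonormal. The error grows by an absolute constant, and the added size is of the same order as the term $M\log(1/\varepsilon)$ above.

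Finally, Corollary 17 gives the real-weight complexity of the Rademacher-Haar class. At equal parameter budgets, the gap between the separate and joint errors is of exact order $M^2$.

### 1.2 Related work

The statistical benefit of shared representations is studied by Baxter (2000) and Maurer et al. (2016). Shenouda et al. (2024) explain neuron sharing through vector-valued variation spaces. Weihs and Schaeffer (2026) give complexity bounds for learning several operators. The comparison of joint and separate approximation used here is that of Dittrich et al. (2026). It builds on metric entropy (Kolmogorov and Tikhomirov, 1959) and on the theory of quantized networks (Bölcskei et al., 2019). The effective smoothness $\beta\min\{\gamma,1\}$ of a composition appears in Schmidt-Hieber (2020).

For one task it is known that deep ReLU networks need only about the square root of the metric entropy in parameters. This was found by Yarotsky (2018), extended to higher smoothness by Yarotsky and Zhevnerchuk (2020) and Lu et al. (2021), and made sharp by Siegel (2023). Applied task by task, these results give the upper bounds in the first two rows of the table. The memorization bound of Vardi et al. (2022) likewise grows linearly with the length of the labels. With specially designed activations, vector-valued targets can be approximated by networks of fixed size (Cheng et al., 2026), so some restriction on the activation is necessary.

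We borrow several tools from this literature. Digit extraction is due to Bartlett et al. (1998). Multiscale polynomial codes and the removal of an exceptional set by medians appear in the works just cited. The first part of Lemma 10 is the argument of Goldberg and Jerrum (1995). Precomputing all short tables goes back to Lupanov (1958). Section 4 uses Kronecker substitution, duality for the bounded moment problem, and the symmetric orthogonalization of Löwdin (1950). The new results are the sharp joint complexity, including its second term, the separation from multi-head models, and the near-linear cost of exact orthonormality.

## 2 Preliminaries and Notation

We write $\operatorname{ld}=\log_2$, $\rho(t)=\max\{t,0\}$, and $\chi=\mathbf 1_{[0,\infty)}$. The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on the dimensions $d,k$ and on the smoothness parameters.

**Definition 2 (Networks and Size).** A network is a finite sequence of neurons followed by a list of outputs. Each neuron applies $\rho$ or $\chi$ to an affine function of the inputs and of earlier neurons. Each output is an affine function of the inputs and the neurons. The *size* is the number of nonzero weights and biases. A *ReLU network* uses only $\rho$.

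Skip connections are allowed. Any fixed piecewise linear activation with finitely many pieces can be simulated at a constant factor in size. A neuron without nonzero incoming weights is constant and can be absorbed into biases, so a network of size $W$ needs at most $W$ neurons. Since $t=\rho(t)-\rho(-t)$, any computed number can be stored in two neurons and then reused at constant cost. We often use the gate

$$b\,s=\rho(b+s-1),\qquad b\in\{0,1\},\ s\in[0,1].\tag{1}$$

**Definition 3 (Hölder Balls).** For $\gamma>0$ let $r=\lceil\gamma\rceil-1$. The set $\mathcal H_k^\gamma$ consists of the functions on $[0,1]^k$ whose partial derivatives of order at most $r$ are bounded by $1$, and whose derivatives of order $r$ are $(\gamma-r)$-Hölder with constant $1$ for the maximum norm.

A *cube of level $l$* is a set $2^{-l}(a+[0,1)^k)\subset[0,1)^k$ with $a\in\mathbb Z^k$. For a point $u$ in this cube, we denote the cube by $Q_l(u)$ and write $y_l(u)=2^lu-a$ for the local coordinates.

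We use three standard facts.

**(F1)** A list of $J$ polynomials of degree at most $D\ge1$ in $W$ real variables attains at most $(8eD(J+W))^W$ sign vectors in $\{-1,0,1\}^J$ (Warren, 1968; Goldberg and Jerrum, 1995).

**(F2)** For $0<\delta\le1/2$, a fixed monomial on $[0,1]^k$ can be approximated within $\delta$ by a ReLU network of size $O(\operatorname{ld}(1/\delta))$ (iterate Proposition 3 of Yarotsky, 2017). After clipping, its values lie in $[0,1]$.

**(F3)** Fix a smooth bump $0\le\psi\le1$ with compact support in $(0,1)^k$ and value $1$ at the centre. By scaling, there is $c>0$ such that $\sum_a\eta_a\psi(n\,\cdot-a)\in\mathcal H_k^\gamma$ whenever $|\eta_a|\le cn^{-\gamma}$ for all $a\in\{0,\dots,n-1\}^k$. Values in $[0,cn^{-\gamma}]$ can thus be prescribed independently at $n^k$ points.

## 3 Parametric Approximation Gap

We first define the targets and the three models and state the main theorem. Section 3.1 develops the tools, Section 3.2 proves the upper and lower bounds, and Section 3.3 combines them.

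**Definition 4 (Compositional Tasks).** Let $1\le k\le d$ and $\beta,\gamma>0$. A *feature* is a map $g:[0,1]^d\to[0,1]^k$ with components in $\mathcal H_d^\beta$. The class $\mathcal F_M$ consists of all tuples $(f_1\circ g,\dots,f_M\circ g)$ with $g$ a feature and $f_i\in\mathcal H_k^\gamma$.

**Definition 5 (Joint, Separate, and Multi-Head Complexity).** Fix tolerances $\varepsilon_1,\dots,\varepsilon_M$. A function *solves task $i$* if it differs from $f_i\circ g$ by at most $\varepsilon_i$ everywhere.

- $W_{\rm joint}$ is the least $W$ such that, for every target, the outputs of one network of size at most $W$ solve all tasks.
- $W_{\rm sep}$ is the least sum $W_1+\dots+W_M$ such that, for every target and every $i$, a network of size at most $W_i$ solves task $i$.
- $W_{\rm head}$ is the least sum $W_0+\dots+W_M$ with the following property. For every $g$ there is a trunk of size at most $W_0$ such that, for every $i$ and every $f_i$, a head of size at most $W_i$ solves task $i$. A head is a network whose inputs are $x$ and all neurons of the trunk.

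Architectures may depend on the target, just as the weights do. The trunk is pretrained in the sense that it depends on $g$ but not on the readouts.

**Theorem 6 (Multitask Complexity with Real Weights).** *Let $M\in\mathbb N$ and $\varepsilon_1,\dots,\varepsilon_M\in(0,1/2]$. Set*

$$H_i=\varepsilon_i^{-k/\gamma},\qquad G_i=\varepsilon_i^{-d/(\beta\min\{\gamma,1\})},\qquad G=\max_iG_i .$$

*Then*

$$W_{\rm joint}\asymp\Big(G+\sum_{i=1}^MH_i\Big)^{1/2}+\sum_{i=1}^M\operatorname{ld}\Big(2+\frac{H_i}{\operatorname{ld}(2M)}\Big),\tag{2}$$

$$W_{\rm sep}\asymp\sum_{i=1}^M\sqrt{G_i+H_i}.\tag{3}$$

*If $H_i\ge\operatorname{ld}^2(2M)$ for all $i$, then also*

$$W_{\rm head}\asymp\sqrt G+\sum_{i=1}^M\sqrt{H_i}.\tag{4}$$

*All upper bounds are attained by ReLU networks.*

We denote the second sum in (2) by $S$. Note that $S\ge M$.

### 3.1 Storing and Counting with Real Weights

We begin by recalling how a network reads binary digits.

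**Lemma 7 (Digit Extraction).** *Let $L\in\mathbb N$, $\tau>0$, and*

$$E_{L,\tau}=\bigcup_{a\in\mathbb Z}(a2^{-L}-\tau,\ a2^{-L}).$$

*A ReLU network of size $O(L)$ computes the first $L$ binary digits of every $t\in[0,1)\setminus E_{L,\tau}$, together with the fractional parts of $2^lt$ for $l\le L$. With Heaviside neurons no exceptional set is needed.*

**Proof.** Put $y_0=t$, $b_l=\chi(y_{l-1}-\frac12)$, and $y_l=\rho(2y_{l-1}-b_l)$. These are the digits and the fractional parts. If $t\notin E_{L,\tau}$, then $y_{l-1}\notin(\frac12-\tau,\frac12)$ for all $l\le L$. We may therefore replace $\chi(s)$ by $\rho(s/\tau+1)-\rho(s/\tau)$. ∎

In particular, the choice $\tau=2^{-L}$ recovers every string of $L$ bits exactly from the number that it represents.

The next lemma is the source of the saving. It answers all queries along one branch of the dyadic tree by selecting and unpacking a single weight.

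**Lemma 8 (Tree Lookup).** *For $0\le l\le L$, attach a string of $B_l\ge1$ bits to each cube of level $l$. Set*

$$T=\sum_{l=0}^LB_l2^{lk},\qquad P=\sum_{l=0}^LB_l .$$

*For every $\tau>0$ there is a ReLU network of size $O(\sqrt T+P)$ that outputs all bits attached to $Q_0(u),\dots,Q_L(u)$, whenever $u\in[0,1)^k$ has no coordinate in $E_{L,\tau}$. With Heaviside neurons no exceptional set is needed.*

**Proof.** Extract $L$ digits of each coordinate, at cost $O(L)=O(P)$. Given any $j$ bits, the $2^j$ indicators of their possible values can be computed with size $O(2^j)$. Indeed, by (1), the indicator of a word is obtained from that of its parent word at constant cost.

Let $l_0\le L$ be maximal with $2^{l_0k}\le\sqrt T$. For each cube $Q$ of level $l_0$, concatenate in a fixed order the strings of $Q$, of its ancestors, and of its descendants. Let $w_Q\in[0,1)$ be the number with these binary digits.

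If $l_0=L$, there are no descendants. Otherwise $2^{(l_0+1)k}>\sqrt T$, and the descendants contribute at most $2^{-l_0k}T\le2^k\sqrt T$ bits. Each $w_Q$ therefore has $O(P+\sqrt T)$ digits.

Compute the indicators of the cubes of level $l_0$ and form $\sum_Qw_Q\mathbf 1_Q(u)$, at cost $O(\sqrt T)$. Unpack this number by Lemma 7, at cost $O(P+\sqrt T)$. This gives the required bits on the levels $l\le l_0$.

For the remaining levels, compute the indicators of all relative positions of descendants. There are $O(\sqrt T)$ of them, because $B_l\ge1$. Multiply each unpacked descendant bit by the indicator of its position, and on each level sum over the positions. Each unpacked bit is used once, so this costs $O(\sqrt T)$. ∎

To keep $P$ small, we need a code with a bounded number of bits per cube, even on coarse levels. We obtain it by correcting each rounding error on the next level.

**Lemma 9 (Multiscale Code).** *There are constants $A_0\in\mathbb N$ and $C_0$ such that every $f\in\mathcal H_k^\gamma$ admits integers $c_{Q,\alpha}\in[-A_0,A_0]$ with*

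$$\Big|f(u)-\sum_{l=0}^L2^{-l\gamma}\sum_{|\alpha|\le r}c_{Q_l(u),\alpha}\,y_l(u)^\alpha\Big|\le C_02^{-L\gamma}\tag{5}$$

*for all $L\ge0$ and $u\in[0,1)^k$.*

**Proof.** Let $K$ be the number of monomials of degree at most $r$, and put $C_0=k^r+K$. Inequality (5) holds for $L=-1$ with an empty sum. Suppose it holds for $L-1$, and let $Q$ be a cube of level $L$.

On $Q$, the sum constructed so far is a polynomial $p$ of degree at most $r$. The Taylor polynomial $T_Q$ of $f$ at a corner of $Q$ satisfies $|f-T_Q|\le k^r2^{-L\gamma}$ on $Q$. Hence $2^{L\gamma}(T_Q-p)$, written in local coordinates, is bounded by $k^r+2^\gamma C_0$ on the unit cube.

By equivalence of norms, its coefficients are bounded by a constant. Round them to integers $c_{Q,\alpha}$. The new sum differs from $T_Q$ by at most $K2^{-L\gamma}$, which gives (5). ∎

We turn to counting. A *test* is a statement "$\Phi_i(x)>t$" about a network $\Phi$, with $i$, $x$, and $t$ fixed. A list of tests assigns a binary *outcome vector* to each network.

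**Lemma 10 (Counting Outcomes).** *Fix $J\ge1$ tests that involve $m$ distinct points of $\mathbb R^n$. Consider all networks with $n$ inputs, $M$ outputs, and size at most $W$, where $W\ge1$. The following hold with an absolute constant $C$.*

*(a) If all $2^J$ outcome vectors occur, then $J\le CW(W+\operatorname{ld}(n+M))$.*

*(b) At most $2^{Wm}(n+M+W+J)^{CW}$ outcome vectors occur.*

**Proof.** An architecture is specified by the activations of $W$ neurons and the positions of $W$ parameters. There are at most $2^W((n+W+1)(W+M))^W$ choices. Fix one.

The *pattern* of a point records which neurons receive a nonnegative argument. If a pattern is prescribed, all arguments and outputs at that point become polynomials of degree at most $W+1$ in the parameters.

For (b), prescribe the patterns of all $m$ points, in at most $2^{Wm}$ ways. Then apply (F1) to the $J$ test polynomials and sum over the architectures.

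For (a), list the argument polynomials and the test polynomials for every point and every possible pattern. Since $m\le J$, there are at most $2^WJ(W+1)$ of them. Their signs determine the actual patterns, neuron by neuron, and therefore the outcome vector. By (F1),

$$J\le C'W\big(W+\operatorname{ld}(n+M)+\operatorname{ld}(1+J)\big).$$

Since $\operatorname{ld}(1+J)\le2\sqrt J$, the last term contributes at most $J/2+C''W^2$. ∎

### 3.2 Upper and Lower Bounds

We first approximate $M$ arbitrary functions of a common argument.

**Theorem 11 (Joint Approximation of Unrelated Tasks).** *For any $f_1,\dots,f_M\in\mathcal H_k^\gamma$ there is a ReLU network $\Phi$ of size*

$$O\Big(\big(\textstyle\sum_iH_i\big)^{1/2}+S\Big)$$

*with $|\Phi_i-f_i|\le\varepsilon_i$ on $[0,1]^k$ for all $i$.*

**Proof.** Apply Lemma 9 to each task. Write each coefficient as $\sum_{j=1}^{A_0}(b_j^+-b_j^-)$ with bits $b_j^\pm$. Each task then uses $B=2A_0K$ bits per cube. Let $L_i\ge0$ be minimal with $C_02^{-L_i\gamma}\le\varepsilon_i/3$, so that $2^{L_ik}\asymp H_i$.

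*Step 1: the table.* Let $l_1\ge0$ be maximal with $B2^{(l_1+1)k}\le\frac12\operatorname{ld}M$, and put $l_1=-1$ if there is no such integer. In both cases $2^{l_1k}\asymp\operatorname{ld}(2M)$.

The levels $l\le l_1$ hold at most $\frac12\operatorname{ld}M$ bits per task. There are thus at most $\sqrt M$ distinct coarse codes, and we store each of them once. On a level $l>l_1$ we store the bits of the tasks with $L_i\ge l$. With $L=\max\{l_1,L_1,\dots,L_M\}$, the quantities in Lemma 8 satisfy

$$T\lesssim\sqrt M\operatorname{ld}(2M)+\sum_iH_i,\qquad
P\lesssim\sqrt M\,(l_1+1)+\sum_i(L_i-l_1)_+\lesssim S .$$

*Step 2: evaluation away from the exceptional set.* Suppose that $u\in[0,1)^k$ has no coordinate in $E_{L,\tau}$. Lemmas 7 and 8 supply the bits and the local coordinates.

Use (F2) to approximate all monomials $y_l(u)^\alpha$ within $\delta$, where $\delta$ is a small constant multiple of $\min_i\varepsilon_i$. These approximations serve all tasks, and they cost

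$$O\big((L+1)\operatorname{ld}(1/\delta)\big)\lesssim\max_i\sqrt{H_i}+M .$$

Multiply each bit by its monomial using (1). Form and store the sum belonging to each coarse code. For task $i$, add to the appropriate coarse sum the terms of the levels $l_1<l\le L_i$. This costs $O(P+M)$.

The result is the sum in (5) up to level $\max\{L_i,l_1\}$, with an additional error of at most $A_0K\delta\sum_l2^{-l\gamma}\le\varepsilon_i/3$. Task $i$ is therefore approximated within $2\varepsilon_i/3$. The size is as claimed and does not depend on $\tau$.

*Step 3: removal of the exceptional set.* Put $\vartheta=(2k+1)\tau$ and take $\tau$ so small that $\vartheta\le2^{-L}$. For $u\in[0,1]^k$, evaluate copies of the network at

$$u^{(j)}=(1-\vartheta)u+j\tau(1,\dots,1)\in[0,1)^k,\qquad j=0,\dots,2k .$$

In each coordinate, at most one of these points lies in $E_{L,\tau}$. Step 2 thus applies to at least $k+1$ of them.

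For small $\tau$ we also have $|f_i(u^{(j)})-f_i(u)|\le\varepsilon_i/3$ for all $i,j,u$. A majority of the $2k+1$ values for task $i$, and hence their median, is then within $\varepsilon_i$ of $f_i(u)$. The median is a fixed composition of maxima and minima, so it costs $O(1)$ per task. ∎

The next theorem shows that both terms are necessary. The first reflects the total amount of stored information. The second reflects the amount that must pass through the activation pattern at a single input.

**Theorem 12 (Lower Bound for Joint Approximation).** *We have*

$$W_{\rm joint}\gtrsim\Big(G+\sum_iH_i\Big)^{1/2}+S .$$

**Proof.** Write $W=W_{\rm joint}$. The target with all $f_i\equiv1$ needs a nonzero parameter in each output, so $W\ge M$.

*The readouts.* Take $g(x)=(x_1,\dots,x_k)$. By (F3), task $i$ can take the values $0$ and $3\varepsilon_i$ independently at $n_i^k$ points, where $n_i=\lfloor(c/(3\varepsilon_i))^{1/\gamma}\rfloor$. Test these values against the threshold $3\varepsilon_i/2$. All outcome vectors of the $\sum_in_i^k$ tests occur. Since $H_i\lesssim1+n_i^k$ and $W\ge M$, Lemma 10(a) gives

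$$\sum_iH_i\lesssim W^2.\tag{6}$$

*The feature.* Fix $i$ and take $f_i(u)=u_1^{\min\{\gamma,1\}}$, which belongs to $\mathcal H_k^\gamma$. Let $g_1$ be a sum of bumps with heights $0$ or $(3\varepsilon_i)^{1/\min\{\gamma,1\}}$, and let the other components of $g$ vanish. By (F3) for $\mathcal H_d^\beta$, task $i$ takes the values $0$ and $3\varepsilon_i$ independently at $J$ points, where $G_i\lesssim1+J$. Hence $G\lesssim W^2$.

*The cost per output.* If $W>(2M)^2$, then (6) gives $S\lesssim M\operatorname{ld}(2W)\lesssim W$. Assume therefore that $W\le(2M)^2$.

Take again $g(x)=(x_1,\dots,x_k)$. Put $n=\lceil\operatorname{ld}(2M)^{1/k}\rceil$ and $m=n^k\asymp\operatorname{ld}(2M)$. At the same $m$ points, every task $i$ can independently take any of the values

$$0,\ 3\varepsilon_i,\ \dots,\ 3(q_i-1)\varepsilon_i,\qquad q_i=1+\Big\lfloor\frac{cn^{-\gamma}}{3\varepsilon_i}\Big\rfloor .$$

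Testing against the midpoints of consecutive values yields $\prod_iq_i^m$ outcome vectors. By (6), each $1/\varepsilon_i$ is polynomially bounded in $2M$, and so is the number of tests. Lemma 10(b) gives

$$m\sum_i\operatorname{ld}q_i\le Wm+O(W\operatorname{ld}(2M))\lesssim Wm .$$

Finally, $q_i\gtrsim\max\{1,(H_i/m)^{\gamma/k}\}$. Thus $S\lesssim M+\sum_i\operatorname{ld}q_i\lesssim W$. ∎

**Theorem 13 (Lower Bounds for Separate and Multi-Head Approximation).** *We have $W_{\rm sep}\gtrsim\sum_i\sqrt{G_i+H_i}$. If $H_i\ge\operatorname{ld}^2(2M)$ for all $i$, then $W_{\rm head}\gtrsim\sqrt G+\sum_i\sqrt{H_i}$.*

**Proof.** In both models $W_i\ge1$ for $i\ge1$. For separate networks, apply the first two families of tests from the previous proof to task $i$ alone. This gives $G_i+H_i\lesssim W_i^2$.

A multi-head model of total size $W$ is also a joint network, so $W\gtrsim\sqrt G$. Now fix $g(x)=(x_1,\dots,x_k)$ and its trunk. The trunk maps the test points to fixed vectors of dimension at most $d+W$. Lemma 10(a), applied to head $i$, gives

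$$H_i\lesssim W_i\big(W_i+\operatorname{ld}(2W)\big).$$

If $W\le(2M)^2$, then $\operatorname{ld}(2W)\lesssim\sqrt{H_i}$, and so $\sqrt{H_i}\lesssim W_i$. Otherwise we use $\sqrt{H_i}\lesssim W_i+\operatorname{ld}(2W)$ and $M\operatorname{ld}(2W)\lesssim W$. In both cases $\sum_i\sqrt{H_i}\lesssim W$. ∎

### 3.3 Proof of Theorem 6

The lower bounds are Theorems 12 and 13. For the upper bounds, note that every readout satisfies

$$|f_i(u)-f_i(u')|\le k\,|u-u'|_\infty^{\min\{\gamma,1\}}.$$

Apply Theorem 11 in dimension $d$, with smoothness $\beta$, to the $k$ components of $g$. Use the tolerance $(\min_i\varepsilon_i/(2k))^{1/\min\{\gamma,1\}}$ and clip the outputs to $[0,1]$. This gives a ReLU network $\hat g$ of size $O(\sqrt G)$ that depends only on $g$ and satisfies $|f_i\circ g-f_i\circ\hat g|\le\varepsilon_i/2$.

For (2), compose $\hat g$ with the network of Theorem 11 for all readouts at tolerances $\varepsilon_i/2$. For (4), apply Theorem 11 to each readout alone, which gives heads of size $O(\sqrt{H_i})$. For (3), use the case $M=1$ of (2) for each task. ∎

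## 4 Approximation under Orthogonality Constraints

An approximation of an orthonormal target is in general not orthonormal. The obvious repair is to multiply the outputs by the inverse square root of their Gram matrix. This uses $M^2$ weights, and the direct bound on the resulting uniform error grows with $M$. We remove both losses.

The first step is to apply a dense matrix with few parameters, by packing each column into one weight.

**Lemma 14 (Dense Layers).** *Let $n\ge\operatorname{ld}(2M)$ be an integer, and let $A\in\mathbb Z^{M\times M}$ have entries bounded by $2^n$ in absolute value. A network of size $O(Mn)$ computes $Av$ exactly for all $v\in\mathbb Z^M$ with $|v|_\infty\le2^n$.*

**Proof.** Put $q=3n+2$. Each $(Av)_i+2^{3n}$ is an integer in $[0,2^q)$. The number

$$t=\sum_{i=1}^M2^{-qi}\big((Av)_i+2^{3n}\big)$$

is an affine function of $v$, so it costs at most $M+1$ parameters. Its $i$-th block of $q$ digits represents $(Av)_i+2^{3n}$. Extract the $qM$ digits by Lemma 7 and recombine the blocks. ∎

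**Theorem 15 (Exact Orthonormality).** *Let $F_1,\dots,F_M$ be orthonormal in $L^2([0,1]^d)$. Suppose that $|F_i|\le R$ and $|F_i(x)-F_i(x')|\le R|x-x'|_\infty^\sigma$ for some $\sigma\in(0,1]$. Let $\Phi$ be a network of size $W$ with*

$$|\Phi_i-F_i|\le\varepsilon\le\frac1{100MR}\quad\text{on }[0,1]^d\text{ for all }i .$$

*Then there is a network $\Psi$ of size $O(W+M\operatorname{ld}(1/\varepsilon))$ whose outputs are exactly orthonormal and satisfy $|\Psi_i-F_i|\le24\varepsilon$ on $[0,1)^d$.*

The proof makes three corrections. A clipped linear layer reduces the defect of the Gram matrix from order $\varepsilon$ to order $\varepsilon^2$. A linear layer then makes the defect tiny and diagonally dominant. A sparse oscillating term removes what remains.

**Proof.** Write $\Gamma(V)$ for the Gram matrix of a tuple $V$, and $\|V\|$ for the largest supremum norm of its components. Orthonormality implies $R\ge1$.

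Let $\eta$ be a power of two with $2\varepsilon\le\eta<4\varepsilon$, so that $\eta\le1/(25MR)$. Let $n=\lceil C\operatorname{ld}(1/\varepsilon)\rceil$, with $C$ sufficiently large in terms of $\sigma$. Call a dyadic rational *short* if it has $O(n)$ binary digits.

*Step 1: discretization.* Using Lemma 7 with Heaviside neurons, round the inputs and the outputs of $\Phi$ down to multiples of $2^{-n}$. This gives a network $U$ of size $O(W+Mn)$. It is constant on the cubes of level $n$ and has short values. The error $e=F-U$ satisfies

$$\|e\|\le\varepsilon+R2^{-n\sigma}+2^{-n}\le\eta .$$

For $\lambda\in\mathbb R^M$ with Euclidean norm $|\lambda|$, it follows that

$$\|\lambda\cdot U\|_{L^2}\ge|\lambda|/2,\qquad\|\lambda\cdot U\|_{L^\infty}\le2R\sqrt M\,|\lambda|.\tag{7}$$

*Step 2: the first-order defect.* Let $\operatorname{clip}$ denote truncation to $[-2\eta,2\eta]$, and let $h$ be its primitive with $h(0)=0$. Then $h(t)\ge2\eta|t|-2\eta^2$. For each $i$ consider

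$$\mathcal J_i(\lambda)=\int\big(h(\lambda\cdot U)-e_i\,\lambda\cdot U\big)\ \ge\ \eta\,\|\lambda\cdot U\|_{L^1}-2\eta^2 .$$

By (7) and the inequality $\|v\|_{L^2}^2\le\|v\|_{L^1}\|v\|_{L^\infty}$, we have $\|\lambda\cdot U\|_{L^1}\ge|\lambda|/(8R\sqrt M)$. Hence $\mathcal J_i$ has a minimizer $\lambda_i$. Since $\mathcal J_i(\lambda_i)\le\mathcal J_i(0)=0$, it satisfies $|\lambda_i|\le16\eta R\sqrt M\le1$.

Let $\Lambda$ be the matrix with rows $\lambda_i$, and put $\delta=\operatorname{clip}(\Lambda U)$ and $V=U+\delta$. The first-order conditions say that

$$\langle\delta_i,U_j\rangle=\langle e_i,U_j\rangle\qquad\text{for all }i,j .$$

Comparing $\Gamma(U+\delta)$ with $\Gamma(U+e)=I$ gives

$$\Gamma(V)=I+E,\qquad E=\Gamma(\delta)-\Gamma(e),\qquad|E_{ij}|\le5\eta^2 .$$

Also $\|V-F\|\le3\eta$ and $\|V\|\le2R$.

*Step 3: the second-order defect.* The maximal absolute row sum of $E$ is at most $5M\eta^2\le\eta/(5R)\le1/2$. Let $A=(I+E)^{-1/2}$. By the binomial series, the maximal absolute row sum of $A-I$ is also at most $\eta/(5R)$. Thus $AV$ is orthonormal and $\|AV-F\|\le4\eta$.

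Put $\kappa=\eta^2/(24M^2)$. Round the entries of $\Lambda$ and of $(1-\kappa)A$ to multiples of $2^{-n}$, obtaining $\tilde\Lambda$ and $\tilde A$. Define

$$Y=\tilde A\big(U+\operatorname{clip}(\tilde\Lambda U)\big).$$

All numbers involved are short. After scaling them to integers, Lemma 14 computes $Y$ from $U$ with $O(Mn)$ parameters. Moreover,

$$\|Y-(1-\kappa)AV\|\le\zeta:=6MR2^{-n}.$$

Since $MR\le1/\varepsilon$, our choice of $n$ ensures that $3\zeta\le\kappa/(2M)$. The entries of $\Gamma(Y)-(1-\kappa)^2I$ are bounded by $3\zeta$. Therefore $D=I-\Gamma(Y)$ satisfies

$$\kappa\le D_{ii}\le3\kappa,\qquad\sum_{j\ne i}|D_{ij}|\le\kappa/2 .$$

The entries of $D$ are short, because $Y$ has short values and is constant on the cubes of level $n$.

*Step 4: exact completion.* Let $\mathbf e_i$ be the standard basis vectors, and put $v_{ij}=\mathbf e_i+\operatorname{sgn}(D_{ij})\mathbf e_j$. Then

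$$D=\sum_{i<j}|D_{ij}|\,v_{ij}v_{ij}^{\mathsf T}+\sum_i\Big(D_{ii}-\sum_{j\ne i}|D_{ij}|\Big)\mathbf e_i\mathbf e_i^{\mathsf T}.$$

This sum has at most $M^2$ terms, with short coefficients in $[0,3\kappa]$. Let $N$ be a power of two with $4M^2\le N<8M^2$. Each coefficient, multiplied by $N$, is a nonnegative integer divided by a power of four. By Lagrange's four-square theorem it is a sum of four squares of short numbers. After padding with zeros we obtain

$$D=\frac1N\sum_{s=0}^{N-1}a_s^2\,v_sv_s^{\mathsf T}.$$

Here each $a_s$ is short, with $0\le a_s\le\sqrt{3N\kappa}\le\eta$. Each $v_s\in\{-1,0,1\}^M$ has at most two nonzero entries.

Let $s(x)$ be the integer formed by the digits $n+1,\dots,n+\operatorname{ld}N$ of $x_1$. Let $\xi(x)\in\{\pm1\}$ encode the next digit, and set

$$Z(x)=\xi(x)\,a_{s(x)}v_{s(x)}.$$

Under Lebesgue measure, $s$ and $\xi$ are uniform, independent of each other, and independent of $Y$. Hence $\langle Z_i,Y_j\rangle=0$ and $\Gamma(Z)=D$. The tuple $\Psi=Y+Z$ is therefore exactly orthonormal, and

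$$\|\Psi-F\|\le4\eta+2R\kappa+\zeta+\eta\le6\eta\le24\varepsilon .$$

It remains to compute $Z$. For each $s$, store the digits of $a_s$ and the positions and signs of the nonzero entries of $v_s$. These are $O(n)$ bits. Lemma 8, applied to the fractional part of $2^nx_1$ with dummy bits on the coarser levels, retrieves them with size $O(\sqrt{Nn}+n)=O(Mn)$. The indicators of the two positions cost $O(M)$. With them, (1) routes the signed value to the correct outputs at cost $O(M)$. ∎

**Corollary 16 (Orthonormality at No Extra Order).** *Let $F$ be orthonormal with $F/R\in\mathcal F_M$, and let $\varepsilon\le1/(100dkMR)$. Then $F$ can be approximated within $\varepsilon$ on $[0,1)^d$ by a network with exactly orthonormal outputs. Its size is at most a constant times the right-hand side of (2), evaluated at $\varepsilon_i=\varepsilon/R$.*

**Proof.** The components of $F$ are Hölder with exponent $\min\{\beta,1\}\min\{\gamma,1\}$ and constant $dkR$. Apply Theorem 6 to $F/R$ at tolerance $\varepsilon/(24R)$, rescale, and apply Theorem 15. With $H=(R/\varepsilon)^{k/\gamma}\ge M^{k/\gamma}$ we have $\operatorname{ld}(2M)\lesssim\sqrt H$. Hence $M\operatorname{ld}(1/\varepsilon)\lesssim S$. ∎

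We finally return to the class of Dittrich et al. (2026). Let $L=\lceil\operatorname{ld}M\rceil$ and $\varphi=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. They show that their targets have the form

$$F_i=\sqrt3\,2^L\,\omega_i\sum_{l\ge L}\sum_{a=0}^{2^l-1}2^{-l-1}b_{l,a}\,\varphi(2^l\cdot-a)\quad\text{almost everywhere},$$

with arbitrary signs $b_{l,a}$. The functions $\omega_i$ take the values $\pm1$, are pairwise orthogonal, and are constant on the intervals of level $L$. They depend only on the signs on the levels below $L$. For this class, errors are measured by the essential supremum.

**Corollary 17 (Rademacher-Haar Tasks).** *For this class and a common tolerance $0<\varepsilon\le1/2$,*

$$W_{\rm joint}\asymp\sqrt{M/\varepsilon}+M,\qquad W_{\rm sep}\asymp M\sqrt{M/\varepsilon}.$$

*The joint bound is attained with exactly orthogonal outputs. For budgets $W\ge CM^{3/2}$, with $C$ a sufficiently large constant, the optimal joint and separate errors are of order $M/W^2$ and $M^3/W^2$, respectively.*

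**Proof.** Let $n$ be minimal with $\sqrt3\,2^{L-n}\le\varepsilon$. Then $n\ge L+2$ and $2^n\asymp M/\varepsilon$. Discarding the levels $l\ge n$ causes an error of at most $\varepsilon$.

Store the signs $b_{l,a}$ for $l<n$ on the dyadic tree, and store the $M$ values $\omega_i$ on level $L$. Lemma 8 applies with $T\lesssim2^n+M^2$ and $P\lesssim n+M$. By (1), the truncated double sum costs $O(n)$, and its products with the $\omega_i$ cost $O(M)$. The square of the truncated sum has the same integral on every interval of level $L$, so the outputs are orthogonal. For a single task, the same construction has size $O(2^{n/2})$.

For the lower bounds, vary only the signs on level $n-2$. Each of them moves $F_i$ on its own interval by $\pm\sqrt3\,2^{L-n+1}$, and this amplitude exceeds $\varepsilon$. Only finitely many targets are involved. We can therefore choose one point in each interval that avoids all exceptional null sets.

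Lemma 10(a) now gives the bound $\sqrt{M/\varepsilon}$ for each task alone, and hence also for a joint network. Finally, $\|F_i\|_{L^\infty}\ge1$, so every output needs a nonzero parameter and $W_{\rm joint}\ge M$. ∎

## 5 Conclusion

We have determined the parametric complexity of joint and separate approximation for Hölder features and readouts. Two effects contribute to the gap. Common information is stored once, which can save a factor $M$. The mechanism that selects and unpacks stored information is built once, which can save a factor $\sqrt M$ even for unrelated tasks. A pretrained trunk with separate heads obtains only the first saving. Exact orthonormality can be imposed on top of both without changing the order of the size.

These are statements about parameters. The optimal networks are deep and their weights carry many digits, so the second saving does not reduce memory in bits, and we make no claim about training.

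Three questions remain open. Our lower bounds do not cover smooth activations such as $\tanh$. Theorem 15 uses Heaviside neurons and requires $\varepsilon\lesssim1/(MR)$, and we do not know whether either restriction is necessary. Finally, the shared lookup relies on all readouts receiving the same argument. For $M$ tasks with independent inputs, we cannot decide where between $\sqrt{MH}$ and $M\sqrt H$ the true complexity lies.
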